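# A Newton-Type Interior-Point Method That Approximates the Whole Pareto Front of an Analytic Problem with $O(\log^{p-1}(1/\varepsilon))$ Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an interior-point method that solves the subproblems of the cone method globally and for all directions at once. We consider $p\ge2$ objectives on a box in $\mathbb R^n$ with inequality constraints. The data are assumed real analytic, with known analyticity bounds, and the feasible set is assumed to be the closure of its strictly feasible points. No convexity, constraint qualification, strict complementarity or second-order condition is required. For all large $N$, after $N$ evaluations of the data and their first two derivatives, the method supplies for every direction a feasible point whose optimality gap is at most $\exp(-cN^{1/(p-1)})$. For $n\ge p-1$, no deterministic algorithm improves the exponent $1/(p-1)$, even on convex problems. The constant $c$ and the threshold on $N$ depend on the problem, and such dependence is unavoidable when $n\ge p$. Arithmetic is exact, and the number of Newton steps is only shown to be polynomial in the inverse accuracy.

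*Mathematics subject classification:* 90C29, 90C51, 90C26, 65Y20.

*Key words:* Cone method, Interior point method, Newton method, Global convergence, Evaluation complexity, Subanalytic sets.

## 1. Introduction

A multi-objective optimization problem (MOP) seldom has one point that minimizes all its objectives. Its solution is a set of trade-offs, the Pareto front, which typically has dimension $p-1$ when there are $p$ objectives. If the objectives and constraints are costly to compute, the main question is how many evaluations are needed to obtain this whole set.

Scalarization replaces an MOP by a family of single-objective problems. Examples are the Pascoletti–Serafini technique [20], normal boundary intersection [8] and the cone method [15]. The cone method indexes its subproblems by a direction and also reaches the nonconvex parts of the front.

Interior-point methods (IPMs), which go back to the barrier methods of [13], were combined with the cone method by Jauny, Ghosh and Upadhayay [18]; see also [17]. Their main result [18, Theorem 5.2] states that, for a fixed direction, the iterates have a limit point satisfying the Karush–Kuhn–Tucker (KKT) conditions. It assumes twice continuously differentiable data, independent constraint gradients, bounded primal and dual iterates, and a positive definite modified Hessian. It gives no rate, does not guarantee that the limit is on the front, and does not cover directions that were not sampled.

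More is known for a single subproblem. Hinder and Ye [16] reach an approximate Fritz John point under nonconvex constraints with $O(\varepsilon^{-7/4})$ trust-region subproblems. Basu and Mohammad-Nezhad [2] analyze central paths of nonconvex polynomial and definable programs. A superlinear IPM for semidefinite programs without strict complementarity is given in [19]. However, solving each subproblem quickly leaves the number of subproblems unchanged, and covering a front to accuracy $\varepsilon$ takes of order $\varepsilon^{-(p-1)}$ points in general.

For the whole front, warm starts and path following have been analyzed under convexity [3, 14]. The nonconvex bounds of [7] involve negative powers of $\varepsilon$ and concern Pareto stationarity. We know of two routes to bounds polylogarithmic in $1/\varepsilon$. One is to interpolate analytic data on a tensor Chebyshev grid [22], which costs $O(\log^n(1/\varepsilon))$ evaluations in $n$ variables. The other is due to Dong, Grigas and Gupta [11], who learn a one-parameter solution path in $O(\log^2(1/\varepsilon)\log\log(1/\varepsilon))$ stochastic gradient iterations. They need strong convexity and an analytic path, whereas changes of the active set and nonconvexity produce kinks and jumps.

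In this work we construct an IPM that finds an $\varepsilon$-optimal point for every direction with
$$O\big(\log^{p-1}(1/\varepsilon)\big)$$
evaluations in total (Theorem 5.2). The exponent does not involve $n$. For two objectives, the whole front is therefore approached at a geometric rate per evaluation. The problem may be nonconvex, and its solutions may be degenerate, nonisolated or discontinuous in the direction. The exponent is optimal among deterministic algorithms when $n\ge p-1$ (Theorem 6.1).

The result has restrictions. We need a known bounding box, analytic data with known analyticity bounds, and density of the strictly feasible points. Thus we drop the three regularity assumptions of [18] but require more smoothness, and our algorithm is a different one. The implied constant depends on the problem and may be very large. The method gives no certificate of global optimality, and we make no claim about its practical speed.

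The method follows a few central paths down to a small barrier parameter, and then continues their endpoints in the direction variable. The data are evaluated only when earlier evaluations do not already determine them accurately. All continuation iterates lie close to a set of dimension at most $p-1$, and we show that analytic functions have few effective degrees of freedom near such a set, uniformly as the barrier parameter vanishes.

Several ingredients are borrowed. Sampling where a kernel error bound is large comes from [9], and a related idea is used for Pareto sets in [23]. The determinant argument in Lemma 4.1 follows [10]. That the rank of a kernel on an algebraic variety is governed by the dimension of the variety is shown in [1]. The use of Weierstrass division for estimates uniform over a subanalytic family is taken from [5]. Removing degeneracy by Sard's theorem is the device of [6]. The lower bound adapts the asymptotic adversary technique described in [21].

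The paper is organized as follows. Section 2 fixes the terminology and recalls the cone method. Section 3 derives the barrier problem and the Newton step. Section 4 describes the evaluation rule and the algorithm. Section 5 proves global convergence and its rate, Section 6 proves lower bounds, and Section 7 concludes.

## 2. Preliminaries and Terminologies

Let $Q=[0,1]^n$ and $k=p-1\ge1$. We study
$$\text{minimize } f(x)=(f_1(x),\dots,f_p(x))^\top\quad\text{subject to}\quad x\in\mathcal X=\{x\in Q:\theta_i(x)\ge0,\ i=1,\dots,m\}.\tag{2.1}$$
Put $\mathcal X^\circ=\{x\in(0,1)^n:\theta(x)>0\}$. Vector inequalities are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean, spectral or $\ell^2$ norm. A point $\hat x\in\mathcal X$ is *weakly efficient* if no $x\in\mathcal X$ has $f(x)<f(\hat x)$. These points form the set $\mathcal X_W$.

The *jet* at $x\in Q$ consists of all partial derivatives of order at most two of all $f_j$ and $\theta_i$ at $x$. One *evaluation* returns one jet. An approximate jet is *$\delta$-accurate* if each entry has error at most $\delta$.

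Let $T_j$ be the Chebyshev polynomials. For $\rho>1$ define
$$\psi(x)=\Big(\rho^{-|\alpha|}\prod_{i=1}^nT_{\alpha_i}(2x_i-1)\Big)_{\alpha\in\mathbb N_0^n}\in\ell^2 .$$
This map extends holomorphically to a complex neighbourhood of $Q$. Let $\mathcal H_\rho$ be the space of functions $h=\langle\xi_h,\psi(\cdot)\rangle$ with $\xi_h\in\ell^2$, normed by $\|h\|_\rho=\|\xi_h\|$. Its members are analytic near $Q$. Conversely, every function analytic near $Q$ has geometrically decaying Chebyshev coefficients, and so belongs to $\mathcal H_\rho$ for some $\rho>1$. We write
$$A=\max\{\|\partial^\gamma\psi(x)\|:x\in Q,\ |\gamma|\le2\}\ge1 .$$

Throughout, all $f_j$ and $\theta_i$ lie in $\mathcal H_\rho$ with norm at most $M$, where $\rho$ and $M$ are known. Since $|h|\le A\|h\|_\rho$ on $Q$, a known increasing affine change of the objectives gives
$$1\le f_j\le2\quad\text{on }Q,\tag{2.2}$$
and we assume this has been done. The origin then serves as the reference point, so the ideal point need not be computed.

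### 2.1. Description of the cone method

For $b\in B=[1/2,2]^k$ let $\beta=\beta(b)=(b,1)$. The corresponding subproblem is
$$\mathrm{CM}(b):\qquad\text{minimize } t\quad\text{subject to}\quad t\beta\ge f(x),\quad x\in\mathcal X,\quad t\ge0 .$$
Its optimal value is
$$v(b)=\min_{x\in\mathcal X}\Psi_b(x),\qquad\Psi_b(x)=\max_j f_j(x)/\beta_j .$$
By (2.2), $1\le\Psi_b\le4$, and both $\Psi_b(x)$ and $v(b)$ are $8$-Lipschitz in $b$. Every minimizer of $\Psi_b$ on $\mathcal X$ is weakly efficient.

An algorithm will return a map $\hat x:B\to\mathcal X$. We measure its error by
$$E(\hat x)=\sup_{b\in B}\big[\Psi_b(\hat x(b))-v(b)\big].$$
The next lemma shows that this error controls the whole front, and that directions outside $B$ are not needed.

**Lemma 2.1.** *Let $E(\hat x)\le\varepsilon$. For every $x\in\mathcal X$ there is $b\in B$ with $f(\hat x(b))\le f(x)+2\varepsilon e$. Moreover, no $x\in\mathcal X$ and $b\in B$ satisfy $f(x)<f(\hat x(b))-2\varepsilon e$.*

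*Proof.* Given $x$, take $b_j=f_j(x)/f_p(x)$. Then $b\in B$ and $v(b)\le f_p(x)$, so $f(\hat x(b))\le(f_p(x)+\varepsilon)\beta\le f(x)+2\varepsilon e$. A pair as in the second statement would give $\Psi_b(x)<\Psi_b(\hat x(b))-\varepsilon\le v(b)$, which is impossible. □

### 2.2. Subanalytic sets

*Definable* means definable in the o-minimal structure $\mathbb R_{\rm an}$, that is, globally subanalytic. The data and their derivatives on $Q$ are definable, and first-order formulas preserve definability. We use the following facts; see [12] for (F1)–(F3) and [4, Theorem 0.1] for (F4).

- **(F1)** Finitely many definable sets admit a common cylindrical decomposition into finitely many cells. A bounded open cell in $\mathbb R^k$ is definably homeomorphic to $(0,1)^k$.
- **(F2)** A discrete definable set is finite, and a definable null set is nowhere dense. Taking closures or definable images does not increase dimension. A definable map with finite fibres preserves dimension.
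- **(F3)** Let $\varphi\ge0$ be definable on an interval $(0,\sigma_0)$. If $\varphi>0$, then $\varphi(\sigma)\ge\sigma^a$ for some $a>0$ and all small $\sigma$. If $\varphi(\sigma)\to0$ as $\sigma\downarrow0$, then $\varphi(\sigma)\le\sigma^\chi$ for some $\chi>0$ and all small $\sigma$.
- **(F4)** A compact subanalytic set is the image, under an analytic map, of a compact real analytic manifold of the same dimension.

## 3. Interior-Point Method

Write $z=(x,t)$ and collect the slacks of $\mathrm{CM}(b)$, with the harmless bound $t\le5$, in
$$s(z,b)=\big(z,\ e-x,\ 5-t,\ \theta(x),\ t\beta-f(x)\big).$$
The set $D(b)=\{z:s(z,b)>0\}$ is bounded and open. Given weights $\omega\in[1,2]^{n+1}$, put $\omega_i=1$ for $i>n+1$. For a parameter $y=(b,\nu)\in B\times(0,1]$, the barrier function is
$$\Phi(z;y)=t-\nu\sum_i\omega_i\log s_i(z,b),\qquad z\in D(b).$$
Its gradient and Hessian in $z$ are
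$$G=e_{n+1}-\nu\sum_i\omega_i\frac{\nabla s_i}{s_i},\qquad H=\nu\sum_i\omega_i\Big(\frac{\nabla s_i\nabla s_i^\top}{s_i^2}-\frac{\nabla^2s_i}{s_i}\Big),\tag{3.1}$$
where $e_{n+1}$ is the last unit vector. The equation $G=0$ is the perturbed KKT system with multipliers $\nu\omega_i/s_i$. We call its solutions in $D(b)$ *central points*. A central point is *nondegenerate* if $H$ is nonsingular there.

Let $\lambda\in(0,1/2]$ and $\delta=\lambda^{20}$. We write $\hat s,\hat G,\hat H$ for the quantities computed from a $\delta$-accurate jet, and $[z]_\delta$ for a point of $\delta\mathbb Z^{n+1}$ nearest to $z$. The Newton step at $(z,y)$ is
$$z^+=\big[z-\hat H^{-1}\hat G\big]_\delta .\tag{3.2}$$

**Definition 3.1.** A pair $(z,y)$ with $x\in Q$ *passes the test* if
$$\hat s\ge\lambda e,\qquad\hat H\succeq\lambda I,\qquad\|\hat G\|\le\lambda^9 .\tag{3.3}$$

Since $\delta<\lambda$, passing the test implies $x\in\mathcal X^\circ$.

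**Theorem 3.1.** *There is $\lambda_0>0$, depending only on $n,m,p,\rho,M$, such that the following statements hold for $\lambda\le\lambda_0$ and any $\delta$-accurate jets.*

*(i) If $(z,y)$ passes the test, then a nondegenerate central point for $y$ lies within $8\lambda^8$ of $z$.*

*(ii) Let $\bar z$ be central for $\bar y$, with $s\ge2\lambda e$ and $H\succeq2\lambda I$ at $(\bar z,\bar y)$. Let $y\in B\times(0,1]$ satisfy $\|y-\bar y\|_\infty\le\delta$. If $\|z-\bar z\|\le\lambda^{14}$, then $(z,y)$ passes the test. If $\|z-\bar z\|\le2\lambda^{10}$, then the step (3.2) at $(z,y)$ is defined and $\|z^+-\bar z\|\le\lambda^{14}$.*

*Proof.* All implied constants depend only on $n,m,p,\rho,M$. Consider the $\lambda^2$-neighbourhood, with parameters in $B\times(0,1]$, of a pair at which $s\ge\lambda e/2$. For small $\lambda$ we have $s\ge\lambda e/4$ there. By (3.1), the first derivatives of $G$ and $H$ with respect to $(z,y)$, and with respect to the entries of the jet, are $O(\lambda^{-3})$. Hence, on this neighbourhood,
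$$G,\ H\ \text{ are }\lambda^{-4}\text{-Lipschitz},\qquad\|\hat G-G\|\le\lambda^{16},\qquad\|\hat H-H\|\le\lambda^{16}.\tag{3.4}$$

(i) At $(z,y)$ we have $s\ge\lambda e/2$, $H\succeq\lambda I/2$ and $\|G\|\le2\lambda^9$. Consider the map $w\mapsto w-H(z;y)^{-1}G(w;y)$ on the closed ball of radius $8\lambda^8$ about $z$. It moves $z$ by at most $4\lambda^8$, and its derivative has norm at most $16\lambda^3\le1/2$. It therefore has a fixed point in the ball, which is central. The Hessian varies by at most $8\lambda^4<\lambda/2$ on the ball, so this point is nondegenerate.

(ii) Put $\bar H=H(\bar z;\bar y)$ and $d=z-\bar z$. If $\|d\|\le\lambda^{14}$, then $\hat s\ge(2\lambda-O(\lambda^{14}))e$. By (3.4), also $\hat G=O(\lambda^{10})$ and $\hat H=\bar H+O(\lambda^{10})$. Thus (3.3) holds.

If $\|d\|\le2\lambda^{10}$, then (3.4) gives
$$\hat G=\bar Hd+O(\lambda^{16}),\qquad\hat H=\bar H+O(\lambda^6)\succeq\lambda I .$$
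Consequently
$$d-\hat H^{-1}\hat G=\hat H^{-1}\big((\hat H-\bar H)d+O(\lambda^{16})\big)=O(\lambda^{15}).$$
Rounding adds $O(\delta)$, which proves the claim. □

## 4. Computation of Function Values

### 4.1. Evaluation on demand

The following rule supplies $\delta$-accurate jets. It maintains the span $V\subset\ell^2$ of the vectors $\partial^\gamma\psi(x')$, $|\gamma|\le2$, over the points $x'$ at which it has evaluated the data. Initially $V=\{0\}$. Let $P_V$ be the orthogonal projection onto $V$.

**Rule R.** When the jet at $x\in Q$ is requested, check whether
$$\operatorname{dist}(\partial^\gamma\psi(x),V)\le\delta/M\qquad\text{for all }|\gamma|\le2 .$$
If so, return $\langle\xi_h,P_V\partial^\gamma\psi(x)\rangle$ in place of $\partial^\gamma h(x)$, for each data function $h$. Otherwise evaluate at $x$, return the exact jet and enlarge $V$.

The returned jet is $\delta$-accurate by the Cauchy–Schwarz inequality. Each returned number is a linear combination of stored values $\partial^{\gamma'}h(x')$, with coefficients found from a Gram system. The Gram entries are derivatives of the kernel $\langle\psi(x),\psi(x')\rangle$, which is a rational function. So the rule needs only finite linear algebra.

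**Lemma 4.1.** *Suppose that, for every requested $x$ and all $|\gamma|\le2$, the vector $\partial^\gamma\psi(x)$ lies within $\delta'$ of one fixed subspace of dimension $r\ge1$. If $2A\delta'\le(\delta/M)^2$, then Rule R makes fewer than $2r$ evaluations.*

*Proof.* Suppose it makes $2r$ evaluations. Let $u_j$ be a vector $\partial^\gamma\psi(x)$ that caused the $j$th one. Then $u_j$ has distance greater than $\delta/M$ from the span of $u_1,\dots,u_{j-1}$. So the Gram determinant of $u_1,\dots,u_{2r}$ exceeds $(\delta/M)^{4r}$.

The $r$ largest eigenvalues of the Gram matrix sum to at most $2rA^2$. By the Eckart–Young theorem, the other $r$ sum to at most $2r\delta'^2$. The arithmetic–geometric mean inequality bounds the determinant by $(2A^2)^r(2\delta'^2)^r=(2A\delta')^{2r}$, a contradiction. □

### 4.2. Description of the starting points and the barrier parameter

Fix a sequence $\omega^1,\omega^2,\dots$ in which every rational vector of $[1,2]^{n+1}$ occurs infinitely often. A *run* has two positive integer parameters $q$ and $L$, and uses
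$$\omega=\omega^q,\qquad\mu=2^{-L},\qquad\lambda=\mu^q,\qquad\delta=\lambda^{20}.$$
Let $B_q=B\cap2^{-q}\mathbb Z^k$ and
$$P_\mu=\big(B_q\times[\mu,1]\big)\cup\big(B\times\{\mu\}\big).$$
The first part of $P_\mu$ carries the central paths for finitely many directions. The second part carries all directions at the final barrier parameter.

A *node* is a point of $P_\mu\cap\delta\mathbb Z^{k+1}$. Every point of $P_\mu$ is within $\delta$ of a node in the maximum norm. A *state* is a pair $(z,\pi)$, where $z\in\delta\mathbb Z^{n+1}$ and $\pi$ is a node.

**Algorithm 4.1.** Run$(q,L)$.

1. *Starting points.* Do the following for each $\pi\in2^{-q}\mathbb Z^{k+1}\cap(B\times[\mu,1])$ and each $z\in2^{-q}\mathbb Z^{n+1}\cap(Q\times[0,5])$.
   - Make $20qL$ ordinary Newton steps for $\Phi(\cdot\,;\pi)$ with exact jets, and round the result to $\delta\mathbb Z^{n+1}$.
   - Evaluate there, and accept the resulting state if it passes the test.
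   - Abandon this start if a point lies outside the barrier domain or a Hessian is singular.
2. *Continuation.* Start Rule R with $V=\{0\}$. While some accepted state $(z,\pi)$ has not been processed, process it as follows, for each node $\pi'$ with $\|\pi'-\pi\|_\infty\le3\delta$.
   - Compute the step (3.2) at $(z,\pi')$ from the jet stored with $(z,\pi)$.
   - If $z^+$ is defined, $x^+\in Q$ and $\|z^+-z\|\le\lambda^9$, request the jet at $x^+$ from Rule R. Accept $(z^+,\pi')$ if it passes the test and has not been accepted before.
3. *Archive.* Whenever a state is accepted, store its jet and add $(x,\bar f)$ to the archive. Here $\bar f=\hat f(x)+\delta e$, with $\hat f(x)$ taken from that jet.

Accepted states lie on a lattice in a bounded set. A run therefore ends after at most $\delta^{-C_1}$ Newton steps, where $C_1$ depends only on $n$ and $p$. For all $q$ and $L$, every archive entry satisfies
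$$x\in\mathcal X^\circ,\qquad f(x)\le\bar f\le f(x)+2\delta e.\tag{4.1}$$

A suitable $q$ depends on the problem. The full method interleaves all values of $q$, which is safe because (4.1) always holds.

**Algorithm 4.2.** IPM for the whole front.

1. Keep one archive, and one thread for each $q\ge1$. For $L=1,2,4,8,\dots$ in turn, thread $q$ first waits for $L^k$ of its turns and then executes Run$(q,L)$.
2. Iteration $N=1,2,\dots$ is a turn of the thread $q$ for which $2^{q-1}$ is the largest power of two dividing $N$. Unless it is waiting, that thread works until it has made one evaluation or has finished its run.
3. After iteration $N$, if the archive is nonempty, define
$$v_N(b)=\min_{(x,\bar f)\text{ in the archive}}\ \max_j\bar f_j/\beta_j,\qquad b\in B,$$
and let $x_N(b)$ be the point of a minimizing entry.

The first $N$ iterations make at most $N$ evaluations. Among them, thread $q$ has at least $\lfloor N/2^q\rfloor$ and at most $N/2^{q-1}$ turns. Computing $x_N(b)$ for any $b$ needs no further evaluation.

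## 5. Global Convergence Results

We first describe the minimizers of the barrier function as the direction varies. We then bound the number of evaluations in a run, and finally combine the two results.

### 5.1. Assumptions

**(B1)** The data belong to $\mathcal H_\rho$ with norms at most $M$, the numbers $\rho$ and $M$ are known, and (2.2) holds.

**(B2)** The set $\mathcal X$ is nonempty and is the closure of $\mathcal X^\circ$.

Both assumptions are in force throughout this section.

**Lemma 5.1.** *There is $\chi>0$ such that, for all small $\mu$, all $b\in B$ and all weights $\omega$, the function $\Phi(\cdot\,;b,\mu)$ has a global minimizer on $D(b)$. Every such minimizer $(\bar x,\bar t)$ satisfies $\Psi_b(\bar x)\le v(b)+\mu^\chi$.*

*Proof.* Let $\mathcal X_\mu=\{x\in[\mu,1-\mu]^n:\theta(x)\ge\mu e\}$. As $\mu\downarrow0$, these sets increase to $\mathcal X^\circ$. By (B2) and Dini's theorem, $\max_{x\in\mathcal X}\operatorname{dist}(x,\mathcal X_\mu)\to0$. By (F3), this maximum is at most $\mu^{\chi'}$ for some $\chi'\in(0,1)$ and all small $\mu$.

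Choose $x'\in\mathcal X_\mu$ within $\mu^{\chi'}$ of a minimizer of $\Psi_b$, and put $t'=\Psi_b(x')+2\mu$. All slacks at $(x',t')$ are at least $\mu$. Hence
$$\Phi(x',t';b,\mu)\le v(b)+O(\mu^{\chi'})+O(\mu\log(1/\mu)),$$
uniformly in $b$ and $\omega$.

The slacks are bounded above on $D(b)$. So $\Phi\ge t-O(\mu)$, and $\Phi$ tends to infinity at the boundary of $D(b)$. A minimizer therefore exists, and $\Psi_b(\bar x)<\bar t\le v(b)+O(\mu^{\chi'})$. Take $\chi=\chi'/2$. □

**Lemma 5.2.** *There are a rational vector $\omega\in[1,2]^{n+1}$, numbers $a,\chi>0$, and finitely many open sets $Z\subset B$ whose closures cover $B$, with the following properties.*

*(i) To each $Z$ belong an open set $U_Z\subset B\times(0,1]$, a point $y_Z=(b_Z,\nu_Z)\in U_Z$ with dyadic rational coordinates, and finitely many continuous maps $\zeta:U_Z\to\mathbb R^{n+1}$, called sheets. For $y\in U_Z$, the local minimizers of $\Phi(\cdot\,;y)$ are exactly the points $\zeta(y)$, and their Hessians are positive definite.*

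*(ii) For all small $\mu$ there is a compact connected set $K_{Z,\mu}\subset Z$ that contains $b_Z$ and is within $\mu^\chi$ of every point of $\overline Z$. The set*
$$\Gamma_{Z,\mu}=\big(\{b_Z\}\times[\mu,\nu_Z]\big)\cup\big(K_{Z,\mu}\times\{\mu\}\big)$$
*lies in $U_Z$. For every sheet $\zeta$ and every $y\in\Gamma_{Z,\mu}$, we have $s\ge\mu^ae$ and $H\succeq\mu^aI$ at $(\zeta(y),y)$.*

*Proof.* We first choose $\omega$. By (3.1),
$$G_i=\frac{\nu}{z_i}\big(W_i(z;y)-\omega_i\big),\qquad i=1,\dots,n+1,$$
where $W(\cdot\,;y)$ is analytic on $D(b)$ and does not depend on $\omega$. At a central point, $H=\nu\operatorname{diag}(z)^{-1}D_zW$. Thus a degenerate central point exists exactly when $\omega$ is a critical value of $W(\cdot\,;y)$. By Sard's theorem, for each $y$ these $\omega$ form a null set.

Let $\Delta_\omega$ be the set of $y$ for which a degenerate central point exists. These sets form a definable family, since $G$ and $H$ contain no logarithms. By Fubini's theorem, $\Delta_\omega$ is null for almost every $\omega$. So the definable set of $\omega$ for which $\Delta_\omega$ has interior points is null, and hence nowhere dense by (F2). Fix a rational $\omega$ outside it.

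(i) Take a cylindrical decomposition in the coordinates $(b,\nu,z)$. Choose it compatible with the set of central triples and with the cylinders over $\Delta_\omega$ and $B\times(0,1]$. Let the sets $Z$ be the open cells in $b$-space that lie in $B$. Their closures cover $B$.

The lowest cell of $Z\times(0,1]$ has the form
$$U_Z=\{(b,\nu):b\in Z,\ 0<\nu<\bar\nu_Z(b)\},$$
with $\bar\nu_Z$ positive, continuous and definable. This cell is open, so it is disjoint from $\Delta_\omega$. For $y\in U_Z$ the central points are therefore isolated, and hence finite in number.

It follows that the cells of central triples over $U_Z$ are graphs of continuous definable maps. Since $U_Z$ is connected, the nonsingular matrix $H$ has constant inertia along each graph. The sheets are the graphs along which it is positive definite. Choose any dyadic $y_Z\in U_Z$.

(ii) Let $\phi:(0,1)^k\to Z$ be a definable homeomorphism, and put $K^\sigma=\phi([\sigma,1-\sigma]^k)$. These compact connected sets increase to $Z$ as $\sigma\downarrow0$, and they contain $b_Z$ for small $\sigma$. By Dini's theorem and (F3), there are $\chi',a'>0$ such that, for small $\sigma$,
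$$\max_{b\in\overline Z}\operatorname{dist}(b,K^\sigma)\le\sigma^{\chi'},\qquad\min_{b\in K^\sigma}\bar\nu_Z(b)\ge\sigma^{a'}.$$
We may take $a'$ to be an integer. Set $K_{Z,\mu}=K^\sigma$ with $\sigma=\mu^{1/(a'+1)}$. Then $\Gamma_{Z,\mu}$ is a compact subset of $U_Z$.

Along a sheet, the slacks and the least eigenvalue of $H$ are positive and continuous. Their minimum over $\Gamma_{Z,\mu}$ is thus a positive definable function of $\mu$. By (F3), it is at least $\mu^a$ for some $a$ and all small $\mu$. There are finitely many cells and sheets, so common values of $a$ and $\chi$ exist. □

The next lemma is the source of the exponent $k$. Its constant does not depend on $\mu$, although the sets $S_\mu$ may develop singularities as $\mu\downarrow0$.

**Lemma 5.3.** *Let $S\subset Q\times[0,1]$ be definable with $\dim S\le k+1$, and put $S_\mu=\{x:(x,\mu)\in S\}$. Let $\Xi:Q\to\ell^2$ extend holomorphically to a complex neighbourhood of $Q$. Then there is $C$ such that, for all small $\mu>0$ and all $\eta\in(0,1/2)$, the set $\Xi(S_\mu)$ lies within $\eta$ of a subspace of dimension at most $C\log^k(1/\eta)$.*

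*Proof.* By (F4), $\overline S$ is the image of a compact analytic manifold of dimension at most $k+1$ under an analytic map $(\varphi,u)$, where $u$ is the last coordinate. The components on which $u$ is constant contribute to only finitely many values of $\mu$, so we discard them.

For small $\mu>0$, the set $\{u=\mu\}$ lies in any given neighbourhood of the compact set $\{u=0\}$. It therefore suffices to prove the bound for $g=\Xi\circ\varphi$ on $\{u=\mu\}$ near one point of $\{u=0\}$. We can then add the finitely many subspaces obtained from a finite cover.

Choose coordinates $w=(w',w_d)$ centred at that point, with $d\le k+1$ and $u(0,w_d)\not\equiv0$. Choose $r,r',\mu_1>0$ such that:

- $u$ and $g$ are holomorphic near the polydisc $\|w'\|_\infty\le r'$, $|w_d|\le r$;
- $|u|>\mu_1$ whenever $\|w'\|_\infty\le r'$ and $|w_d|=r$.

For $0\le\mu\le\mu_1$, the function $u(w',\cdot)-\mu$ has a constant number $\ell$ of zeros in $|w_d|<r$, counted with multiplicity. Let $\Pi_\mu(w',\cdot)$ be the monic polynomial with these zeros. Its coefficients are holomorphic in $w'$ and jointly continuous in $(w',\mu)$. By compactness, $|\Pi_\mu|$ is bounded away from zero on $|w_d|=r$, uniformly in $w'$ and $\mu$. Define
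$$R_\mu(w)=\frac1{2\pi i}\oint_{|\tau|=r}g(w',\tau)\,\frac{\Pi_\mu(w',\tau)-\Pi_\mu(w',w_d)}{(\tau-w_d)\,\Pi_\mu(w',\tau)}\,d\tau=\sum_{j<\ell}R_{\mu,j}(w')\,w_d^j .$$
The vector-valued coefficients $R_{\mu,j}$ are holomorphic, and they are bounded uniformly in $\mu$. If $u(w)=\mu$, then $\Pi_\mu(w)=0$, and Cauchy's formula gives $R_\mu(w)=g(w)$.

Truncate the Taylor series of each $R_{\mu,j}$ to degree less than $J$ in each of its $d-1$ variables. By Cauchy's estimates, the error on $\|w'\|_\infty\le r'/2$ is $O(2^{-J})$, uniformly in $\mu$. So, at the real points of $\{u=\mu\}$ in this smaller polydisc, $g$ is within $O(2^{-J})$ of the span of the real and imaginary parts of at most $\ell J^{d-1}\le\ell J^k$ vectors. Take $J=O(\log(1/\eta))$. □

**Theorem 5.1.** *(i) For every $q$ there is $C_q$ such that Run$(q,L)$ makes at most $C_qL^k$ evaluations, for all $L\ge1$.*

*(ii) There are $q$ and $\chi>0$ with the following property. For all large $L$ and every $b\in B$, Run$(q,L)$ creates an entry $(x,\bar f)$ with*
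$$\max_j\bar f_j/\beta_j\le v(b)+2^{-\chi L}.$$

*Proof.* (i) Fix $q$. Each run is finite, so it suffices to consider large $L$. The number of starts is bounded independently of $L$, so Step 1 makes $O(L)$ evaluations.

Let $S$ be the set of $(x,\mu)$, with $0<\mu\le1$, such that $(x,t)$ is a nondegenerate central point for some $t$ and some $y\in P_\mu$. The set $\{(y,\mu):y\in P_\mu\}$ has dimension $\max\{2,k+1\}=k+1$. Nondegenerate central points for a given $y$ are isolated. By (F2), $S$ is a definable set of dimension at most $k+1$, and it does not depend on $L$.

Now let $\mu=2^{-L}$. By Theorem 3.1(i), the point $x$ of every accepted state is within $8\lambda^8$ of $S_\mu$. Every point $x^+$ submitted to Rule R is therefore within $8\lambda^8+\lambda^9\le\lambda^7$ of some $\bar x\in S_\mu$. For $|\gamma|\le2$, Taylor's formula gives
$$\partial^\gamma\psi(x^+)=\sum_{|\alpha|\le5}\frac{(x^+-\bar x)^\alpha}{\alpha!}\,\partial^{\gamma+\alpha}\psi(\bar x)+O(\lambda^{42}).$$

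Apply Lemma 5.3, with $\eta=\lambda^{42}$, to each derivative of $\psi$ of order at most seven, and add the resulting subspaces. All requested vectors then lie within $\delta'=O(\lambda^{42})$ of one subspace of dimension $O(L^k)$. For large $L$ we have $2A\delta'\le\lambda^{40}/M^2=(\delta/M)^2$. By Lemma 4.1, Step 2 makes $O(L^k)$ evaluations.

(ii) Take $\omega$, $a$, the sets $Z$ and the sheets from Lemma 5.2. For each sheet $\zeta$, the point $\zeta(y_Z)$ is a nondegenerate minimizer of $\Phi(\cdot\,;y_Z)$. It is therefore the centre of a ball in $D(b_Z)$, of radius at most one, in which each exact Newton step at least halves the distance to the centre.

Choose $q\ge a+1$ with $\omega^q=\omega$. Take it so large that every $y_Z$ lies in $2^{-q}\mathbb Z^{k+1}$ and each of these finitely many balls meets $2^{-q}\mathbb Z^{n+1}$.

Let $L$ be large, and fix $Z$ and a sheet $\zeta$. The set $\Gamma=\Gamma_{Z,\mu}$ is compact and connected, and it is contained in $P_\mu$. Since $\mu^a\ge2\lambda$, Theorem 3.1(ii) applies with $\bar z=\zeta(\bar y)$ for every $\bar y\in\Gamma$.

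Call $y\in\Gamma$ *reached* if the run accepts a state $(z,\pi)$ with
$$\|\pi-y\|_\infty\le\delta,\qquad\|z-\zeta(y)\|\le\lambda^{10}.$$

The point $y_Z$ is reached. Indeed, one start in Step 1 has $\pi=y_Z$ and lies in the ball about $\zeta(y_Z)$. After $20qL$ steps its distance from $\zeta(y_Z)$ is at most $2^{-20qL}=\delta$. After rounding, the distance is at most $\lambda^{14}$, so the state passes the test.

Next, let $y$ be reached through $(z,\pi)$, and let $y'\in\Gamma$ satisfy
$$\|y'-y\|_\infty\le\delta,\qquad\|\zeta(y')-\zeta(y)\|\le\lambda^{10}.\tag{5.1}$$
Choose a node $\pi'$ with $\|\pi'-y'\|_\infty\le\delta$. Then $\|\pi'-\pi\|_\infty\le3\delta$, so Step 2 computes the Newton step at $(z,\pi')$. Since $\|z-\zeta(y')\|\le2\lambda^{10}$, Theorem 3.1(ii) gives $\|z^+-\zeta(y')\|\le\lambda^{14}$. In particular, $x^+\in Q$ and $\|z^+-z\|\le\lambda^9$, and $(z^+,\pi')$ passes the test. Thus $y'$ is reached.

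The map $\zeta$ is uniformly continuous on $\Gamma$, so (5.1) holds for all sufficiently close pairs of points. As $\Gamma$ is connected, all its points are reached.

Finally, let $b\in B$, and let $\chi'\in(0,1)$ be no larger than the exponents $\chi$ in Lemmas 5.1 and 5.2. Choose $Z$ with $b\in\overline Z$, and $b'\in K_{Z,\mu}$ with $\|b-b'\|\le\mu^{\chi'}$. A global minimizer $(\bar x,\bar t)$ of $\Phi(\cdot\,;b',\mu)$ lies on one of the sheets over $U_Z$. The point $(b',\mu)$ is reached for that sheet, so the run creates an entry with $\|x-\bar x\|\le\lambda^{10}$. By (4.1), Lemma 5.1 and the Lipschitz continuity of $\Psi$ and $v$,
$$\max_j\bar f_j/\beta_j\le\Psi_b(x)+4\delta\le\Psi_{b'}(\bar x)+O(\mu^{\chi'})\le v(b)+O(\mu^{\chi'}),$$
uniformly in $b$. Take $\chi=\chi'/2$. □

We can now prove the main result.

**Theorem 5.2.** *Let (B1) and (B2) hold. There are $c>0$ and $N_0$, depending on the problem, such that the following statements hold for Algorithm 4.2 and all $N\ge N_0$. Put*
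$$\varepsilon_N=\exp\big(-cN^{1/(p-1)}\big).$$

*(i) The first $N$ iterations use at most $N$ evaluations. For every $b\in B$, the point $x_N(b)$ is strictly feasible and*
$$v(b)\le\Psi_b(x_N(b))\le v_N(b)\le v(b)+\varepsilon_N .$$
*Hence $O(\log^{p-1}(1/\varepsilon))$ evaluations suffice to approximate the whole front in the sense of Lemma 2.1.*

*(ii) We have $\sup_{b\in B}\operatorname{dist}(x_N(b),\mathcal X_W)\le\varepsilon_N$. For each $b$, the sequence $(x_N(b),v_N(b))$ has limit points, and every one of them is a global solution of $\mathrm{CM}(b)$. Such a point is a KKT point whenever the Mangasarian–Fromovitz constraint qualification holds there.*

*(iii) The first $N$ iterations make at most $\exp(C_2N^{1/(p-1)})=\varepsilon_N^{-C_2/c}$ Newton steps, where $C_2$ depends only on $n$ and $p$.*

*Proof.* (i) Feasibility and the first two inequalities follow from (4.1). Take $q$ from Theorem 5.1(ii). By Theorem 5.1(i), this thread spends at most $(C_q+2)L^k$ turns on Run$(q,L)$, including the wait. As $L$ doubles from run to run, the thread completes that run within its first $2(C_q+2)L^k$ turns.

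By iteration $N$ it has had at least $\lfloor N/2^q\rfloor$ turns. For large $N$ it has therefore completed a run with $L\ge c'N^{1/k}$, for some $c'>0$. Entries are never removed from the archive, so $v_N\le v+2^{-\chi L}$ on $B$.

(ii) Consider
$$d(\varepsilon)=\max\{\operatorname{dist}(x,\mathcal X_W):x\in\mathcal X,\ b\in B,\ \Psi_b(x)\le v(b)+\varepsilon\}.$$
This function is definable. It tends to zero with $\varepsilon$, by compactness and because minimizers of $\Psi_b$ are weakly efficient. By (F3), $d(\varepsilon)\le\varepsilon^{\chi'}$ for some $\chi'>0$ and all small $\varepsilon$. The distance bound follows after decreasing $c$.

The statement on limit points follows from (i) and the compactness of $\mathcal X$. The last statement is the first-order necessary condition at a minimizer.

(iii) If Run$(q,L)$ has started by iteration $N$, the waiting rule gives $L^k\le N/2^{q-1}$. Hence
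$$qL\le q\,2^{-(q-1)/k}N^{1/k}=O(N^{1/k}),$$
uniformly in $q$. Each run makes at most $2^{20C_1qL}$ Newton steps, and at most $N$ runs have started. □

## 6. Optimality of the Rate

In this section a *deterministic algorithm* is any rule that chooses each evaluation point from the earlier answers. After $N$ evaluations it returns a map $x_N:B\to\mathcal X$ that depends only on those answers. Its arithmetic is unrestricted. We take $m=0$, so that $\mathcal X=Q$ and (B2) holds.

**Lemma 6.1.** *Let $1\le l\le n$ and $\rho>1$. There is $C_0$ with the following property. For any $N\ge1$ points of $Q$, there are a polynomial $g$ in $x_1,\dots,x_l$ and a point $x^\circ\in[1/4,3/4]^n$ such that $\|g\|_\rho=1$, all derivatives of $g$ of order at most two vanish at the given points, and*
$$g(x^\circ)\le-\exp(-C_0N^{1/l}).$$

*Proof.* There are at most $(l+1)^2N$ linear conditions. With $J=\lceil((l+1)^2N)^{1/l}\rceil$, they have a nonzero solution $g$ of degree at most $J$ in each variable. Normalize it so that $\|g\|_\rho=1$.

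Orthogonality of the Chebyshev polynomials gives $\max_Q|g|\ge2^{-l/2}\rho^{-lJ}$. Chebyshev's growth inequality, applied in each variable with $T_J(2)\le4^J$, gives
$$\max_Q|g|\le4^{lJ}\max_{[1/4,3/4]^n}|g|.$$
Let $x^\circ$ attain the last maximum, and change the sign of $g$ if necessary. □

**Theorem 6.1.** *Let $n\ge p-1$ and $\rho>1$. There are $M$ and $C$ such that the following statements hold for every deterministic algorithm.*

*(i) There is a single problem with convex objectives, satisfying (B1) and (B2), on which*
$$E(x_N)\ge\exp\big(-CN^{1/(p-1)}\big)\quad\text{for infinitely many }N.$$

*(ii) For each $N\ge1$ there is a problem satisfying (B1) and (B2) on which $E(x_N)\ge\exp(-CN^{1/n})$.*

*Proof.* (i) For $h\in\mathcal H_\rho$ depending only on $x_1,\dots,x_k$, consider the objectives
$$f_i=1+\frac{x_i}2\quad(i\le k),\qquad f_p=\frac32+\frac1{16k}\sum_{i\le k}(x_i^2-4x_i)+h(x).$$
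Choose $r_0>0$ such that $\|h\|_\rho\le r_0$ implies $|h|\le1/4$, $|\partial_ih|\le1/(16k)$ and $\|\nabla^2h\|\le1/(8k)$ on $Q$. For such $h$ the objectives are convex, and (B1) holds with a fixed $M\ge2$. Moreover,
$$-\frac5{16k}\le\partial_if_p\le-\frac1{16k},\qquad i\le k.\tag{6.1}$$

*Two problems that the algorithm cannot distinguish.* Given $h^0$ and $N$, apply Lemma 6.1, with $l=k$, to the first $N$ points that the algorithm evaluates on $h^0$. Put
$$\kappa=\exp(-N^{1/k}),\qquad h^1=h^0+\kappa g,\qquad\tau=\kappa|g(x^\circ)|.$$
Suppose that $h^0$ and $h^1$ have norm at most $r_0$ and that $A\kappa\le1/4$, so that $\tau\le1/4$. Superscripts will indicate the problem. Both problems give the same answers, and hence the same map $x_N$. We claim that $E(x_N)\ge\tau/128$ for at least one of them.

Let $t^\circ=f_p^0(x^\circ)$ and $b_i=f_i(x^\circ)/t^\circ$. Then $b\in B$ and $v^0(b)\le t^\circ$. At the point $x^\circ-\tau e\in Q$ we have $f_i/b_i\le t^\circ-\tau/4$. By (6.1), we also have $f_p^1\le t^\circ-\tau+5\tau/16$ there. Hence $v^1(b)\le t^\circ-\tau/4$.

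Suppose that $\hat x=x_N(b)$ has gap less than $\tau/8$ for $h^1$. Then $f_i(\hat x)/b_i<t^\circ-\tau/8$, so $\hat x_i<x_i^\circ-\tau/8$ for all $i\le k$. By (6.1), $f_p^0(\hat x)\ge t^\circ+\tau/128$. The gap for $h^0$ is then at least $\tau/128$, which proves the claim.

*One problem for infinitely many $N$.* Start from $h_1=0$. Given $h_j$, perform the construction above with $h^0=h_j$ and $N=N_j$, obtaining $\kappa_j$ and $\tau_j$. Let $h_{j+1}$ be one of the two functions for which the error is at least $\tau_j/128$. Choose the increasing integers $N_j$ successively, so large that
$$\kappa_1\le\min\Big\{\frac{r_0}2,\frac1{4A}\Big\},\qquad\kappa_{j+1}\le\min\Big\{\frac{\kappa_j}2,\frac{\tau_j}{2000A}\Big\}.$$
All functions involved then have norm at most $r_0$, and $h_j$ converges in $\mathcal H_\rho$ to some $h$.

Every perturbation made from stage $j$ onward has zero jet at the first $N_j$ evaluation points. The algorithm therefore returns the same $x_{N_j}$ for $h$ as for $h_{j+1}$. Also $\max_Q|h-h_{j+1}|\le\tau_j/1000$, which changes the error by at most $\tau_j/500$. Thus, for $h$ and every $j$,
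$$E(x_{N_j})\ge\frac{\tau_j}{200}\ge\frac1{200}\exp\big(-(C_0+1)N_j^{1/k}\big).$$

(ii) Run the algorithm on $f_1=\dots=f_p=3/2$. Apply Lemma 6.1, with $l=n$, to its $N$ evaluation points together with $x_N(e)$. The objectives $f_1=\dots=f_p=3/2+g/(2A)$ satisfy (B1) and give the same answers. For these objectives, the gap at $b=e$ is at least
$$\frac{|g(x^\circ)|}{2A}\ge\frac1{2A}\exp\big(-C_0(N+1)^{1/n}\big).\qquad\square$$

Part (i) shows that the exponent in Theorem 5.2 is the best possible when $n\ge p-1$. Part (ii) shows that, for $n\ge p$, no pair $(c,N_0)$ can serve the whole class. Its proof also shows that, in this case, no deterministic method can certify global optimality at the rate of Theorem 5.2 on every problem.

## 7. Conclusions

We have given a Newton-type IPM for the cone method that converges to globally optimal values, uniformly over all directions. The assumptions are that the data are analytic on a box with known bounds and that the strictly feasible points are dense in the feasible set. On each such problem, $O(\log^{p-1}(1/\varepsilon))$ evaluations give the whole front to accuracy $\varepsilon$, without convexity or regularity conditions. For $n\ge p-1$, deterministic algorithms cannot lower this exponent.

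The result is asymptotic and concerns evaluations in exact arithmetic. The constants depend on the problem, and the bound on Newton steps is a polynomial in $1/\varepsilon$ whose degree also depends on the problem. It remains open whether the same evaluation bound holds without prior knowledge of $\rho$, and whether it can be combined with polylogarithmically many Newton steps.
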